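# Optimal Robustness of Kernel Regression with p-loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sheng, Yu, Ye and Han proved that regularized regression with the loss $|y-f(x)|^p$, $p>1$, is robust with respect to the distribution. We determine how robust any method can be under their assumptions: a bounded Mercer kernel, a bounded $p$-th moment, and a target that is the image of a bounded $L^2$ source under the integral operator. Suppose that a sufficiently large sample comes from a distribution at transport cost $\tau$ from the true one. The cost is the $s$-th power of the distance, and $s=0$ covers total variation. The least worst-case error in the kernel norm has the exact order $\tau^{1/\kappa(p,s)}$, with an explicit exponent that has seven regimes. We also find the exact order of the excess risk. The upper bounds hold for all kernels, and the lower bounds hold already for the linear kernel on an interval. When the perturbed distribution also has a bounded $p$-th moment, tuned norm regularization is optimal in the kernel norm if and only if $p=2$, $s=p$, or $s\le p\le2$. In all other cases both norm and coefficient regularization lose a power of $\tau$, whatever the regularization parameter.

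**Key–Words:** p-loss, robustness, minimax lower bounds, Wasserstein distance, total variation, reproducing kernel Hilbert spaces.

## 1 Introduction

Regularized regression with p-loss is known to be stable under perturbations of the distribution [5, 11]. This paper finds the best stability that any learning method can have, and decides when regularized regression has it.

Let $X$ be a compact metric space and $Z=X\times\mathbb R$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. Fix $p>1$. For a Borel probability distribution $\rho$ on $Z$ put
$$|\rho|_p=\int|y|^pd\rho,\qquad \mathcal E_\rho(f)=\int|y-f(x)|^pd\rho,\qquad L_K\varphi=\int\varphi(x)K_x\,d\rho_X .$$
Let $f_\rho$ minimize $\mathcal E_\rho$ over all measurable functions. We denote by $\mathcal P_p$ the class of $\rho$ such that
$$|\rho|_p\le1,\qquad f_\rho=L_K\varphi\ \text{ for some }\varphi\text{ with }\|\varphi\|_{L^2(\rho_X)}\le1 .$$
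These are the hypotheses of [11, Theorems 3 and 4], normalized. We identify $f_\rho$ with $L_K\varphi\in\mathcal H_K$.

Given a sample $z$, write $f_\alpha=\sum_j\alpha_jK_{x_j}$. The two schemes of [11] minimize
$$\frac1m\sum_{i=1}^m|y_i-f_\alpha(x_i)|^p+\lambda\,\Omega(\alpha).\tag{1}$$
The choice $\Omega=\|f_\alpha\|_K^2$ gives the norm regularized solution $f_{z,\lambda}$, and $\Omega=m\sum_j\alpha_j^2$ gives the coefficient regularized solution $f^*_{z,\lambda}$.

Put $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. The analysis in [11] rests on its Lemma 7. For fixed centres, the norm regularized population solutions for two distributions $\rho,\gamma$ satisfy
$$\|f_{\rho,\lambda}-f_{\gamma,\lambda}\|_K\le\frac p\lambda\Big\|\int\psi(y-f_{\rho,\lambda}(x))K_x\,d(\rho-\gamma)\Big\|_K .\tag{2}$$
The factor $p/\lambda$ blows up as the regularization bias is removed. So (2) leaves open how well $f_\rho$ itself can be recovered from $\gamma$.

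To measure the perturbation, we put, for $s\ge0$,
$$d\big((x,y),(x',y')\big)=\|K_x-K_{x'}\|_K+|y-y'|,\qquad T_s(\rho,\gamma)=\min\int d^{\,s},$$
where the minimum is over couplings and $0^0=0$. For $s\ge1$, $W_s=T_s^{1/s}$ is the Wasserstein distance. The quantity $T_0$ is at most the total variation distance, and equals it if $K$ separates points.

Upper bounds on the sensitivity of regularized kernel estimators are given in [5, 7, 9, 12]. Optimal rates under total variation or Wasserstein perturbations have been studied for problems such as location estimation and least squares linear regression [1, 3, 4, 13]. For $p=s=2$ our rate is $W_2^{1/3}$, the classical rate for a linear equation with a source condition of order $1/2$ [8]. We know of no matching bounds over $\mathcal P_p$ for $p\ne2$.

Define
$$\kappa=\kappa(p,s)=\begin{cases}\max\{\,p+4,\ \ \frac4p+2-p+s,\ \ 2+s+\frac{2s}p,\ \ 3s\,\},&1<p\le2,\\[3pt] \max\{\,p(p+1),\ \ 2p(p-1)+s,\ \ p(p-2)+(p+1)s\,\},&p\ge2.\end{cases}\tag{3}$$
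Put $\bar s=\max(p,s)$, $q^*=\min(\frac12,\frac1p)$ and
$$R(\theta,\tau)=\theta\,\tau^{1/\bar s}+\theta^{(p-s)_+}\tau^{p/\bar s}.$$
Throughout, $0<\delta<1$. The positive constants $c,C,\tau_0$ depend only on $p,s,\delta$, and in the theorems $0<\tau\le\tau_0$.

The lower bound is as follows.

**Theorem 1** *Let $K(x,x')=xx'$ on $X=[-1,1]$. There are $\rho_0,\rho_1\in\mathcal P_p$ with $T_s(\rho_0,\rho_1)\le\tau$ and $\mathcal E_{\rho_j}(f_{\rho_j})\ge\frac14$ such that*
$$\|f_{\rho_0}-f_{\rho_1}\|_K\ge c\,\tau^{1/\kappa}$$
*and, for every measurable function $F$,*
$$\sum_{j=0,1}\big[\mathcal E_{\rho_j}(F)-\mathcal E_{\rho_j}(f_{\rho_j})\big]\ge c\,R(\tau^{1/\kappa},\tau).$$

A sample from $\rho_1$ is an allowed perturbed sample for both distributions. Hence, for either error measure, any algorithm and any sample size, the error is at least half the stated amount, with probability at least $1/2$, for one of them. The next theorem attains both bounds.

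**Theorem 2** *For every kernel there is an algorithm $z'\mapsto\hat f\in\mathcal H_K$, which does not use $\tau$, with the following property. Let $\rho\in\mathcal P_p$, let $\gamma$ be any distribution with $T_s(\rho,\gamma)\le\tau$, and let $z'$ consist of $m\ge\tau^{-2/q^*}$ independent draws from $\gamma$. Then, with confidence $1-\delta$,*
$$\|\hat f-f_\rho\|_K\le C\tau^{1/\kappa},\qquad \mathcal E_\rho(\hat f)-\mathcal E_\rho(f_\rho)\le C\,R(\tau^{1/\kappa},\tau).$$

On the subclass where $\mathcal E_\rho(f_\rho)\ge\frac14$, the error $\mathcal E_\rho(\hat f)^{1/p}-\mathcal E_\rho(f_\rho)^{1/p}$ used in [11] therefore also has the minimax order $R(\tau^{1/\kappa},\tau)$.

Two cases of (3) show unexpected transitions, at $p=3$ and at $p=\sqrt5-1$. The optimal errors in the kernel norm are:

| Total variation $\tau$ | Error | Distance $W_p$ | Error |
|---|---|---|---|
| $1<p\le2$ | $\tau^{1/(p+4)}$ | $1<p\le\sqrt5-1$ | $W_p^{\,p^2/(2p+4)}$ |
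| $2\le p\le3$ | $\tau^{1/(p(p+1))}$ | $\sqrt5-1\le p\le2$ | $W_p^{\,p/(p+4)}$ |
| $p\ge3$ | $\tau^{1/(2p(p-1))}$ | $p\ge2$ | $W_p^{\,1/(2p-1)}$ |

We now turn to the schemes (1). Put $\omega=1+4/p$ for $p\le2$, $\omega=2p-1$ for $p\ge2$, and
$$\kappa^*=\bar s\,\max\Big\{\omega,\ \frac{\omega+1-(p-s)_+}{p}\Big\}.\tag{4}$$

**Theorem 3** *(a) For the kernel of Theorem 1 there are $\rho\in\mathcal P_p$ and $\gamma$, with $|\gamma|_p\le1$ and $T_s(\rho,\gamma)\le\tau$, such that a sample $z'$ from $\gamma$ satisfies, with probability tending to one as $m\to\infty$,*
$$\inf_{\lambda>0}\ \min\big\{\|f_{z',\lambda}-f_\rho\|_K,\ \|f^*_{z',\lambda}-f_\rho\|_K\big\}\ge c\,\tau^{1/\kappa^*}.$$

*(b) In the setting of Theorem 2, assume also that $|\gamma|_p\le1$. For a suitable $\lambda\asymp\tau^{(\omega-1)/\kappa^*}$ we have, with confidence $1-\delta$,*
$$\|f_{z',\lambda}-f_\rho\|_K\le C\tau^{1/\kappa^*}.$$

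**Corollary 4** *For perturbations with $|\gamma|_p\le1$ and sufficiently large samples, tuned norm regularization has the optimal worst-case order in the kernel norm if and only if $p=2$, $s=p$, or $s\le p\le2$. Otherwise $\kappa^*>\kappa$, and both schemes (1) are suboptimal.*

The reason for the gap is that the optimality conditions of (1) test $\psi(y-f(x))$ only against functions in $\mathcal H_K$, whereas $\psi(y-f_\rho(x))$ is orthogonal to every bounded function of $x$. Our upper bound tests it against a truncated power of the error.

The two-point method and the minimum distance principle are taken from Donoho and Liu [6]. Projecting onto a class defined by empirical inequalities is in the spirit of [13]. We do not claim that the algorithm is computationally efficient or that the condition on $m$ is sharp, and for coefficient regularization we prove only the lower bound. The proofs are given in Section 3.

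## 2 Some lemmas

By homogeneity,
$$|\psi(a+b)-\psi(a)|\asymp(|a|+|b|)^{p-2}|b|.\tag{5}$$
If $\rho\in\mathcal P_p$ and $g\in\mathcal H_K$, then
$$\|f_\rho\|_K\le1,\qquad|\langle f_\rho,g\rangle_K|\le\|g\|_{L^2(\rho_X)},\qquad\int\psi(y-f_\rho(x))\,d\rho(y|x)=0\ \text{ a.e.}\tag{6}$$
By convexity, the last condition characterizes $f_\rho$.

Lemmas 5–7 share the following setting, in which constants may also depend on a number $A\ge1$. The random points $(x,y)$ and $(x',y')$ are at distance $d$, and
$$E|y|^p\le A,\qquad E|y'|^p\le A,\qquad Ed^{\,s}\le\tau .$$
The functions $f,f'\in\mathcal H_K$ have norm at most 2, and $g=f'-f$ satisfies $\|g\|_K\le\theta\le2$. Put
$$r=y-f(x),\quad r'=y'-f'(x'),\quad u=g(x),\quad u'=g(x'),\quad e=r'-(r-u),$$
$$w=1+|y|+|y'|,\qquad d_1=\min(1,d),\qquad p_1=\min(1,p-1).$$
Then $Ew^p\le C$, $|u-u'|\le2\theta d_1$, $|e|\le2d$ and $|e|\le Cwd_1$. Finally, put
$$P=|\psi(r)-\psi(r-u)|,\qquad Q=|\psi(r')-\psi(r-u)| .$$
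By (5),
$$P\asymp(|r|+|u|)^{p-2}|u|,\qquad Q\le Cw^{p-1}d_1^{\,p_1},\qquad Q\le Cd^{\,p-1}\ \text{ if }p\le2 .\tag{7}$$
The function $t\mapsto(|r-u|+t)^{p-2}t^{1-p_1}$ is nondecreasing, so (5) also gives
$$Q\le C\epsilon^{p_1}P\qquad\text{whenever }|e|\le\epsilon|u|,\ \ \epsilon\le1.\tag{8}$$

**Lemma 5** *We have*
$$\tfrac12E(P|u|)\le E\psi(r)u-E\psi(r')u'+C\,R(\theta,\tau).$$

**Proof.** Since $P|u|=(\psi(r)-\psi(r-u))u$,
$$P|u|\le\psi(r)u-\psi(r')u'+|\psi(r')|\,|u-u'|+Q|u| .$$
By Hölder's inequality,
$$E|\psi(r')||u-u'|\le C\theta(Ed_1^{\,p})^{1/p}\le C\theta\tau^{1/\bar s}.$$
By (7), the same bound holds for $EQ|u|$ if $p\ge2$, and also if $p<2$ and $s\le p(p-1)$.

In the remaining case $p<2$ and $s>p-1$. Fix $\epsilon$ so that (8) gives $Q\le P/2$ when $|e|\le\epsilon|u|$. When $|e|>\epsilon|u|$ we have $|u|\le C\min(\theta,d)$, and so
$$Q|u|\le Cd^{\,p-1}\min(\theta,d).$$
This is at most $C\theta^{p-s}d^{\,s}$ if $s\le p$, and at most $Cd^{\,p}$ if $s\ge p$. Its expectation is thus at most $CR(\theta,\tau)$. □

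We now define the nonlinear test function. Put
$$(\beta,\nu)=\big(\tfrac4p-1,\ 2\big)\ \text{ for }p\le2,\qquad(\beta,\nu)=(3-p,\ 2p-2)\ \text{ for }p\ge2,$$
so that $\nu+\max(\beta,1)=\omega$. Let $\chi$ equal 0 on $[0,\frac1{64}]$, equal 1 on $[\frac1{32},\infty)$, and be linear in between. Set
$$H(t)=\chi(|t|)^2\,|t|^\beta\operatorname{sgn}t .$$
Then $|H'(t)|\le C|t|^{\beta-1}$ almost everywhere. For $p\ge2$, the function $G=|H|^{1/2}$ is Lipschitz on $\mathbb R$.

Put $v=u/\theta^2$, $v'=u'/\theta^2$ and $V=\max(|v|,|v'|)$, and let
$$\Gamma=\theta^{-\nu}P|H(v)|,\qquad I=\theta^{-\nu}Q|H(v)|,\qquad J=\theta^{-\nu}|\psi(r')|\,|H(v)-H(v')| .$$
The following pointwise inequality produces all seven exponents.

**Lemma 6** *For every $\epsilon>0$ there is $C_\epsilon$ such that*
$$I+J\le\epsilon\,(\Gamma+w^p+V^2)+C_\epsilon\,\theta^{-\kappa}d^{\,s}.$$

**Proof.** It suffices to prove this for small $\epsilon$, with $C\epsilon^{p_1}$ in place of the first $\epsilon$. If $V\le\frac1{64}$, then $I=J=0$. So assume $\frac1{64}<V\le1/\theta$. We repeatedly use three facts:

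- $|v-v'|\le2d_1/\theta$;
- Young's inequality $w^{p-1}B\le\epsilon w^p+C_\epsilon B^p$;
- any power of $t\in[\frac1{64},\frac1\theta]$ is largest at an endpoint.

*Case $p\ge2$, $s\le p$.* By (7) and Young's inequality,
$$I+J\le\epsilon w^p+C_\epsilon\,\theta^{-2p(p-1)}\big(|H(v)|^pd_1^{\,p}+|H(v)-H(v')|^p\big).$$
We have $|H(v)|^p\le C\max(1,\theta^{-p(3-p)})$ and $d_1^{\,p}\le d^{\,s}$. This gives the exponents $2p(p-1)$ and $p(p+1)$, both at most $\kappa$.

For the other term we use
$$|H(v)-H(v')|\le C\sum_t t^\beta\min\big(1,\,|v-v'|/t\big),$$
where $t$ runs over those of $|v|,|v'|$ that exceed $\frac1{64}$. This follows from the bound on $H'$ if $|v-v'|\le V/2$, and from the triangle inequality otherwise. The $p$-th power of each summand is at most $Ct^{p(3-p)-s}\theta^{-s}d^{\,s}$. The two endpoints for $t$ give the exponents $2p(p-1)+s$ and $p(p+1)$.

*Case $p\ge2$, $s>p$.* If $d\ge\epsilon\theta^{p+1}$, apply the previous case with $s=p$, where $\kappa(p,p)=p(2p-1)$. Then use
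$$\theta^{-p(2p-1)}d^{\,p}\le C_\epsilon\,\theta^{-p(p-2)-(p+1)s}d^{\,s}.$$

Now let $d<\epsilon\theta^{p+1}$. Then $|v-v'|\le2\epsilon\theta^p$. For small $\epsilon$, the numbers $v,v'$ have the same sign and $|v|\ge\frac1{128}$. Hence $|e|\le C\epsilon|u|$, and (8) gives $I\le C\epsilon\Gamma$.

Put $S=|r|+|u|$, so that $|r'|\le2S\le Cw$. Since $G$ is Lipschitz,
$$|H(v)-H(v')|\le C\epsilon\theta^p(G(v)+\theta^p).$$
Therefore
$$J\le C\epsilon\big(\theta^{2-p}S^{p-1}G(v)+\theta^2S^{p-1}\big)\le C\epsilon\big(\theta^{4-2p}S^{p-2}G(v)^2+w^p\big)\le C\epsilon(\Gamma+w^p).$$
The last step uses $\Gamma\asymp\theta^{4-2p}S^{p-2}|v|\,G(v)^2$.

*Case $p<2$: the term $J$.* Here $\beta>1$, so
$$J\le Cw^{p-1}\theta^{-3}V^{4/p-2}d_1 .$$
If $s\le p$, Young's inequality and $V\le1/\theta$ give $J\le\epsilon w^p+C_\epsilon\theta^{-(p+4)}d^{\,s}$.

If $s>p$, put $t=\theta^{-3}V^{2/p-2}d$, so that $J\le Cw^{p-1}V^{2/p}t$. For $t\le\epsilon$ this is at most $C\epsilon(w^p+V^2)$. For $t>\epsilon$ it is at most
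$$\epsilon w^p+C_\epsilon V^2t^s=\epsilon w^p+C_\epsilon\,\theta^{-3s}V^{2+2s/p-2s}d^{\,s}.$$
The endpoints for $V$ give the exponents $3s$ and $2+s+2s/p$.

*Case $p<2$: the term $I$.* We may assume $|v|>\frac1{64}$. If $s\le p(p-1)$, then (7) gives
$$I\le Cw^{p-1}\theta^{-1-4/p}d_1^{\,p-1}\le\epsilon w^p+C_\epsilon\theta^{-(p+4)}d^{\,s}.$$
Otherwise $s>p-1$. If $|e|\le\epsilon|u|$, then $I\le C\epsilon^{p-1}\Gamma$ by (8). If not, then $d\ge\epsilon\theta^2|v|/2$, and
$$I\le C\theta^{-2}|v|^\beta d^{\,p-1}\le C_\epsilon\,\theta^{-2}|v|^\beta(\theta^2|v|)^{p-1-s}d^{\,s}.$$
The endpoints for $|v|$ give the exponents $\frac4p+2-p+s$ and $4-2p+2s$. The latter is at most $2+s+2s/p$. □

**Lemma 7** *There is $\epsilon_0=\epsilon_0(p,A)>0$ with the following property. Suppose that $\|g\|_K>\theta/2$, that*
$$|\langle f,g\rangle_K|\le(Eu^2)^{1/2}+\tfrac\theta{16}\|g\|_K,\qquad|E\psi(r)H(v)|\le\epsilon_0\theta^\nu,$$
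*and that the same two inequalities hold for $f',u',r',v'$. Then $\theta^\kappa\le C\tau$.*

**Proof.** The hypotheses are symmetric, so we may assume $Ev^2\ge Ev'^2$. From $\|g\|_K^2=\langle f',g\rangle_K-\langle f,g\rangle_K$ we get $2(Eu^2)^{1/2}\ge\frac34\|g\|_K^2$. Hence
$$Ev^2\ge2^{-8},\qquad E\,v^2\mathbf 1_{\{|v|\ge1/32\}}\ge\tfrac34Ev^2 .$$

On the set $\{|v|\ge\frac1{32}\}$, (7) gives $\Gamma\ge cv^2$ if $p\ge2$, and $\Gamma\ge cw^{p-2}|v|^{4/p}$ if $p<2$. In the second case Hölder's inequality gives $E\Gamma\ge c(Ev^2)^{2/p}$. Thus in both cases
$$E\Gamma\ge c_1Ev^2\ge2^{-8}c_1,\qquad c_1=c_1(p,A).$$
It follows that $E(\Gamma+w^p+V^2)\le C_2E\Gamma$.

Since $\Gamma=\theta^{-\nu}(\psi(r)-\psi(r-u))H(v)$, we have
$$E\Gamma\le\theta^{-\nu}\big[E\psi(r)H(v)-E\psi(r')H(v')\big]+E(I+J)\le2\epsilon_0+E(I+J).$$
Take $\epsilon_0=2^{-11}c_1$, and apply Lemma 6 with $\epsilon=1/(4C_2)$. We obtain $\frac12E\Gamma\le C\theta^{-\kappa}\tau$, which proves the claim. □

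For $z\in Z^m$, let $E_z$ denote the empirical mean. Given constants $A$ and $C_0$, put $\theta_m=C_0m^{-q^*/\omega}$. We call a pair $(z,f)\in Z^m\times\mathcal H_K$ *admissible* if:

- (A1) $\|f\|_K\le1$ and $E_z|y|^p\le A$;
- (A2) $|\langle f,g\rangle_K|\le(E_zg^2)^{1/2}+\frac{\theta_m}{16}\|g\|_K$ for all $g\in\mathcal H_K$;
- (A3) $|E_z\psi(y-f(x))H(g(x)/\theta^2)|\le\epsilon_0\theta^\nu$ whenever $\theta\in\{2,1,\frac12,\dots\}$, $\theta\ge\theta_m$ and $\|g\|_K\le\theta$;
- (A4) $\|E_z\psi(y-f(x))K_x\|_K\le Am^{-q^*}$.

**Lemma 8** *The constants $A,C_0$ can be chosen, depending only on $p$ and $\delta$, so that the following holds. Let $\rho\in\mathcal P_p$ and $T_s(\rho,\gamma)\le\tau$, and draw the pairs $(z_i,z_i')$ independently from an optimal coupling. With confidence $1-\delta$, the pair $(z,f_\rho)$ is admissible, $\frac1m\sum_id(z_i,z_i')^s\le A\tau$, and*
$$\sup_{\|f\|_K\le1}\Big|\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)-E_z\big(|y-f(x)|^p-|y-f_\rho(x)|^p\big)\Big|\le Am^{-q^*}.\tag{9}$$
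*If $|\gamma|_p\le1$, we may also require $E_{z'}|y|^p\le A$.*

**Proof.** Suppose that $\phi(x,y,0)=0$ and that $\phi(x,y,\cdot)$ is $L(x,y)$-Lipschitz on $[-\theta,\theta]$. Symmetrization and the contraction principle [10, Theorem 4.12] give
$$E\sup_{\|g\|_K\le\theta}\Big|\int\phi(x,y,g(x))\,d\rho-E_z\phi(x,y,g(x))\Big|\le\frac{4\theta}m\,E\Big(\sum_iL(z_i)^2\Big)^{1/2}\le4\theta m^{-q^*}\|L\|_{L^{p/(p-1)}(\rho)} .\tag{10}$$
The last step bounds the $\ell^2$ norm by the $\ell^a$ norm with $a=\min(2,\frac p{p-1})$.

By (6) and (10), the left sides of (A4) and (9) have expectation at most $Cm^{-q^*}$. By Markov's inequality we can therefore choose $A$ so that all the assertions other than (A2) and (A3) hold with confidence $1-\delta/2$. This fixes $\epsilon_0$.

By (10), $\sup_{\|g\|_K\le1}|\int g^2d\rho_X-E_zg^2|$ has expectation at most $8m^{-q^*}$. By (6), condition (A2) holds when this supremum is at most $(\theta_m/16)^2$. Note that $\omega\ge2$.

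The Lipschitz constant of $t\mapsto H(t/\theta^2)$ on $[-\theta,\theta]$ is at most $C\theta^{-1-\max(\beta,1)}$. So the supremum over $g$ in (A3), divided by $\theta^\nu$, has expectation at most $C\theta^{-\omega}m^{-q^*}$. The sum over dyadic $\theta\ge\theta_m$ is at most $CC_0^{-\omega}$. For large $C_0$, Markov's inequality gives (A2) and (A3) with confidence $1-\delta/2$. □

The last lemma concerns the linear kernel on $[-1,1]$, for which $d=|x-x'|+|y-y'|$. We say that a finite measure on $Z$ has *slope* $t$ if the conditional mean of $\psi(y-tx)$ given $x$ vanishes. A probability distribution of slope $t$ has $f_\rho(x)=tx$. It belongs to $\mathcal P_p$ if $|\rho|_p\le1$ and $t^2\le\int x^2d\rho$: take $\varphi=tx/\int x^2d\rho$, or $\varphi=0$ if $t=0$.

Let $\theta>0$ be small. A *block* is a pair $(\mu_0,\mu_1)$ of measures of equal mass, with slopes $0$ and $\theta$, whose masses and $p$-th moments are bounded independently of $\theta$. Its *cost* is $T_s(\mu_0,\mu_1)$. A sum of blocks is a block, and its cost is at most the sum of the costs.

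**Lemma 9** *There is a block with cost at most $C\theta^\kappa$ and $\int x^2d\mu_1\ge\theta^2/3$.*

**Proof.** We use three types of block. In each, $0<b\le1$ and $t=\theta b$.

*Type I: relocating outliers.* Given $a>0$ and $\sigma\ge0$, put
$$\eta=\tfrac a2\big[\psi(t+\sigma)+\psi(t-\sigma)\big],\qquad M=t+1/\eta .$$
Let $\mu_0$ spread mass $a$ equally over the points $(\pm b,\pm\sigma)$, and mass $\eta^p$ equally over $(0,\pm M)$. To get $\mu_1$, move $\pm(0,M)$ to $\pm(b,M)$. Since $\eta^p(M-t)^{p-1}=\eta$, the measure $\mu_1$ has slope $\theta$. The outliers have $p$-th moment $(1+t\eta)^p$. The cost is at most $\eta^pb^s$.

*Type II: shifting inputs.* Given $a\ge0$ and $0<\pi\le1$, put $M=\pi^{-1/p}$. Under $\mu_0$, let $x$ be uniform on $[-b,b]$ and independent of $y$, with mass $a$ on $y=0$ and mass $\pi/2$ on each of $y=\pm M$. To get $\mu_1$, multiply the densities on $y=\pm M$ by $1\pm k(x)$, where
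$$k(x)=\frac{(M+\theta x)^{p-1}-(M-\theta x)^{p-1}+2a\,\psi(\theta x)/\pi}{(M+\theta x)^{p-1}+(M-\theta x)^{p-1}} .$$
This choice gives slope $\theta$. We have
$$\|k\|_\infty\le C(t/M+at^{p-1}M),$$
which will always be at most $\frac12$. As $k$ is odd, the mass on each line $y=\pm M$ is unchanged. On each line the distribution function of $x$ changes by at most $\|k\|_\infty$, so the monotone coupling moves $x$ by at most $2b\|k\|_\infty$. The cost is at most $\pi(2b\|k\|_\infty)^s$.

*Type III: moving an atom* ($p\le2$). Take $a=\theta^2$, $b=1$, $\sigma=\theta^{-2/p}$, and $\eta$ as in Type I. By (5), $\eta\asymp\theta^{1+4/p}$. Let $\mu_0$ spread mass $a$ equally over $(1,\pm\sigma)$ and put mass $\eta\theta^{1-p}$ at $(1,0)$. Moving this atom to $(1,2\theta)$ gives slope $\theta$, at cost at most $\eta\theta^{1-p}(2\theta)^s$.

Each row below gives a block with $\int x^2d\mu_1\ge\theta^2/3$ and cost $O(\theta^n)$.

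| Range | Type | Parameters | $n$ |
|---|---|---|---|
| $p\le2$ | I | $a=\theta^2,\ b=1,\ \sigma=\theta^{-2/p}$ | $p+4$ |
| $p\le2$ | III | as above | $4/p+2-p+s$ |
| $p\le2$ | II | $a=0,\ b=1,\ \pi=\theta^2$ | $2+s+2s/p$ |
| $p\le2$ | II | $a=0,\ b=\theta,\ \pi=1$ | $3s$ |
| $p\ge2$ | I | $a=\theta^2,\ b=1,\ \sigma=0$ | $p(p+1)$ |
| $p\ge2$ | I | $a=1,\ b=\theta,\ \sigma=0$ | $2p(p-1)+s$ |
| $p\ge2$ | II | $a=1,\ b=\theta,\ \pi=\theta^{p(p-2)}$ | $p(p-2)+(p+1)s$ |

Choose the row that attains the maximum in (3). □

## 3 Proof of the Results

**Proof of Theorem 1.** Define the *separation* of a block as
$$\inf_F\Big[\int\big(|y-F(x)|^p-|y|^p\big)d\mu_0+\int\big(|y-F(x)|^p-|y-\theta x|^p\big)d\mu_1\Big].$$
Both integrals are nonnegative, so adding blocks does not decrease the separation. Integrating (5) gives
$$|a-b|^p-|a|^p+p\psi(a)b\ge c(|a|+|b|)^{p-2}b^2 .$$
The linear terms have conditional mean zero, and at each $x$ one of $|F(x)|$ and $|F(x)-\theta x|$ is at least $|\theta x|/2$. So the separation is at least
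$$c\int(|y|+|\theta x|)^{p-2}(\theta x)^2\,d(\mu_0\wedge\mu_1).\tag{11}$$

Put $\tau_1=\theta^\kappa$, and note that $\kappa\ge\max(s,p(p-1))$. We add to the block of Lemma 9 two more blocks, each of cost $O(\tau_1)$.

For the first, if $s\le p$, take Type I with $b=1$, $\sigma=0$ and $a=\tau_1^{1/p}\theta^{1-p}\le1$. If $s>p$, take Type II with $a=0$, $\pi=1$ and $b^2=\tau_1^{1/s}/\theta\le1$. By (11), the separation is at least $c\,\theta\tau_1^{1/\bar s}$ in both cases.

The second block moves an atom of mass $\pi$ from $(b,0)$ to $(b,\theta b)$. Its cost is $\pi(\theta b)^s$, and its separation is at least $c\pi(\theta b)^p$. Take $b=1$ and $\pi=\tau_1\theta^{-s}$ if $s\le p$. Take $\pi=1$ and $b=\tau_1^{1/s}/\theta$ if $s>p$. The separation is then at least $c\,\theta^{(p-s)_+}\tau_1^{p/\bar s}$.

The sum of the three blocks has cost at most $C\theta^\kappa$ and separation at least $cR(\theta,\theta^\kappa)$. We normalize it in three steps.

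1. Multiply both measures by a constant so that their mass is at most $\frac34$.
2. Multiply $y$ by a constant $c'\le1$ so that the $p$-th moments are at most $\frac34$ and $(c'\theta)^2\le\int x^2d\mu_1$.
3. Add mass $\frac18$ at each of $(0,\pm1)$, and put the remaining mass at $(0,0)$.

This gives $\rho_0,\rho_1\in\mathcal P_p$ with slopes $0$ and $c'\theta$, and with minimal risks at least $\frac14$. The bounds on cost and separation change only by constant factors. Choosing $\theta$ with $C\theta^\kappa=\tau$ completes the proof. □

**Proof of Theorem 2.** Given $z'$, choose an admissible pair $(\tilde z,\hat f)$ that minimizes $\sum_id(\tilde z_i,z_i')^s$. The admissible set is nonempty, since it contains pairs with $f=0$ and all outputs zero. It is compact when the unit ball of $\mathcal H_K$ carries the weak topology, and the objective is jointly lower semicontinuous. So a minimizer exists, and it can be chosen Borel measurably [2].

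We work on the event of Lemma 8. There $(z,f_\rho)$ is admissible, so
$$\frac1m\sum_id(z_i,\tilde z_i)^s\le2^{s+1}A\tau .$$
Apply the setting of Section 2 to the pair $(z_i,\tilde z_i)$, with $i$ uniform in $\{1,\dots,m\}$, and to $f=f_\rho$, $f'=\hat f$.

If $\|g\|_K>\theta_m$, choose a dyadic $\theta\le2$ with $\theta/2<\|g\|_K\le\theta$. By (A1)–(A3), Lemma 7 applies and gives $\theta\le C\tau^{1/\kappa}$. Also $\theta_m\le C_0\tau^{1/\kappa}$, because $m^{-q^*}\le\tau^2$ and $\kappa\ge\omega$. This proves the first bound.

By Lemma 5, (A4) and the first bound,
$$E(P|u|)\le Cm^{-q^*}+CR(\tau^{1/\kappa},\tau).$$
By convexity,
$$|r-u|^p-|r|^p\le-p\psi(r-u)u=pP|u|-p\psi(r)u .$$
Take the empirical mean, and use (A4) and (9). The second bound follows, since $m^{-q^*}\le\tau^2\le R(\tau^{1/\kappa},\tau)$. □

**Proof of Theorem 3(a).** We start from a measure $\mu$ of slope $\theta$. For $p\ge2$ it is the unit mass at $(\theta,\theta^2)$. For $p<2$ it spreads mass $\theta^2$ equally over $(1,\theta\pm\theta^{-2/p})$. In both cases
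$$\int x^2d\mu=\theta^2,\qquad\eta:=\int\psi(y)\,x\,d\mu\asymp\theta^\omega .$$
We add a component of slope $\theta$ and then perturb it, in one of two ways. In both, we take $b=1$ if $s\le p$, and $\pi=1$ if $s>p$.

(i) Add mass $\pi$ equally at $(0,\pm M)$, where $M=\pi^{-1/p}$ and $\pi^{1/p}b=2\eta$. The perturbation moves $\pm(0,M)$ to $\pm(-b,M)$. Its cost is $\pi b^s\le C\theta^{\omega\bar s}$.

(ii) Add mass $\pi$ at $(b,\theta b)$, where $\pi\theta^{p-1}b^p=2\eta$. The perturbation moves it to $(b,-\theta b)$. Its cost is $\pi(2\theta b)^s\le C\theta^{\bar s(\omega+1-(p-s)_+)/p}$.

For small $\theta$ we have $b,\pi\le1$, and in both cases the perturbed measure satisfies $\int\psi(y)x=-\eta<0$. Choose the case that attains the maximum in (4), and normalize as in the proof of Theorem 1. We obtain $\rho\in\mathcal P_p$ of slope $c'\theta$, and $\gamma$ with
$$|\gamma|_p\le1,\qquad T_s(\rho,\gamma)\le C\theta^{\kappa^*},\qquad\int\psi(y)\,x\,d\gamma<0 .$$

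By the law of large numbers, $E_{z'}\psi(y)x<0$ with probability tending to one. On this event the convex function $t\mapsto E_{z'}|y-tx|^p$ has a positive derivative at $0$. Every positive slope therefore has larger empirical risk than the zero function. Both penalties are nonnegative and vanish at $\alpha=0$. So, for every $\lambda$, both solutions have slope at most $0$, and their errors are at least $c'\theta$. Take $C\theta^{\kappa^*}=\tau$. □

**Proof of Theorem 3(b).** By the representer theorem, $f_{z',\lambda}$ minimizes
$$\Phi(h)=E_{z'}|y-h(x)|^p+\lambda\|h\|_K^2$$
over $\mathcal H_K$. Put $\theta=C_1\tau^{1/\kappa^*}$ and $\lambda=c_2\theta^{\omega-1}$, where $C_1\ge\max(1,C_0)$ and $c_2>0$ are chosen below. For small $\tau_0$ we have $\theta_m\le\theta\le1$.

Work on the event of Lemma 8. Use the setting of Section 2 for the pairs $(z_i,z_i')$, with $f=f_\rho$ and an arbitrary $g$ of norm $\theta$. Put $\xi=(Eu^2)^{1/2}/\theta^2$. We claim that
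$$E(P|u|)\ge c\,\theta^{\omega+1}\xi^{\max(p,\,4/p)}.\tag{12}$$
For $p\ge2$ this follows from $P|u|\ge c|u|^p$. For $p<2$, (7) and Hölder's inequality give
$$E(P|u|)\ge cE(w^{p-2}u^2)\ge c(E|u|^p)^{2/p}\ge c(\theta^{p-2}Eu^2)^{2/p},$$
which is (12).

The derivative of $\Phi$ at $f+g$ in the direction $g$ equals $-pE\psi(r')u'+2\lambda\langle f+g,g\rangle_K$. By Lemma 5, (A2) and (A4), it is at least
$$\Big[\tfrac p2E(P|u|)+2c_2\theta^{\omega+1}\big(\tfrac{15}{16}-\xi\big)\Big]-CR(\theta,\tau)-C\theta m^{-q^*}.$$
For small $c_2$ the bracket is at least $\frac78c_2\theta^{\omega+1}$. This is immediate if $\xi\le\frac12$, and follows from (12) if $\xi>\frac12$. By (4) and $m^{-q^*}\le\tau^2$, the subtracted terms total at most $C\theta^{\omega+1}/C_1$.

For large $C_1$ the derivative is thus positive whenever $\|g\|_K=\theta$. Since $\Phi$ is convex, its minimizer lies within distance $\theta$ of $f_\rho$. □

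**Proof of Corollary 4.** By Theorems 1–3, it remains to compare (3) with (4).

If $s\le p\le2$, both exponents equal $\max\{p+4,\ \frac4p+2-p+s\}$. If $p=2$, both equal $3\bar s$.

If $p>2$ and $s\le p$, then $\kappa^*=p(2p-1)$. This equals $\kappa$ for $s=p$ and exceeds it for $s<p$.

Finally, let $p\ne2$ and $s>p$. Then $\kappa^*=\frac sp\,\kappa(p,p)$. Every entry of (3), viewed as an affine function of $s$ with positive value at $s=0$, is strictly smaller than this. The only other entry is $3s$, for $p<2$, and $3s<\omega s\le\kappa^*$. □

## References

[1] A. Bakshi, A. Prasad, Robust linear regression: optimal rates in polynomial time, *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

[2] L. D. Brown, R. Purves, Measurable selections of extrema, *Ann. Statist.*, vol. 1, 1973, pp. 902–912.

[3] P. Chao, E. Dobriban, Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory, arXiv preprint, 2023.

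[4] M. Chen, C. Gao, Z. Ren, A general decision theory for Huber's ε-contamination model, *Electron. J. Stat.*, vol. 10, 2016, pp. 3752–3774.

[5] A. Christmann, I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli*, vol. 13, 2007, pp. 799–819.

[6] D. L. Donoho, R. C. Liu, The "automatic" robustness of minimum distance functionals, *Ann. Statist.*, vol. 16, 1988, pp. 552–586.

[7] S. Eckstein, A. Iske, M. Trabs, Dimensionality reduction and Wasserstein stability for kernel regression, arXiv:2203.09347.

[8] H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[9] S. Guo, H. Xu, L. Zhang, Statistical robustness of empirical risks in machine learning, arXiv:2005.08458.

[10] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[11] B. H. Sheng, W. K. Yu, P. X. Ye, Y. J. Han, Learning rates of regularized regression with p-loss.

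[12] S. Zhang, H. Xu, H. Sun, Statistical robustness of kernel learning estimator with respect to data perturbation, arXiv:2406.10555.

[13] B. Zhu, J. Jiao, J. Steinhardt, Generalized resilience and robust statistics, *Ann. Statist.*, vol. 50, 2022, pp. 2256–2283.
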